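# $\mathcal L_1$ Adaptive Control for Exponentially Stable Switching Reference Systems: Removing the Dwell Time for Finitely Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely an $\mathcal L_1$ adaptive controller follows an exponentially stable switching reference system. The state and the switching signal are measured exactly, and the uncertainties are matched, bounded, and Lipschitz in time within each mode. For the controller of Snyder, Zhao, and Hovakimyan, which resets its predictor at every switch, the worst-case state and input errors have exact order $1/(\tau\sqrt\Gamma)$, where $\Gamma$ is the adaptation gain and $\tau\le1$ is the dwell time. Without a dwell time, that controller can diverge even if the reference system has a common quadratic Lyapunov function. A modified predictor and one leaky gradient estimate per mode reduce the state error to $O(M/\Gamma)$, where $M$ is the largest number of distinct modes visited in one unit of time. For finitely many modes, this requires neither a dwell time nor a Lyapunov inequality. The input error obeys the same bound if the design filter is strictly proper or if one known feedthrough term is added. A scalar example shows that the order of the state bound is attained.

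*Keywords:* Adaptive control, switched systems, transient performance, dwell time.

## 1. Introduction

A scheduled flight controller changes its desired dynamics as the operating condition changes. The designer chooses the local models, but the maneuver determines when and how often they are exchanged. It is therefore useful to have transient guarantees that do not depend on the rate of switching.

Model reference adaptive control of switched plants has been developed by Sang and Tao (2012) and Kersting and Buss (2017), who keep separate estimates for the modes. Yuan et al. (2018) combine such estimates with the leakage of Ioannou and Kokotović (1984). These analyses rely on a common Lyapunov function or on slow switching.

In $\mathcal L_1$ adaptive control, the closed loop is compared with a non-adaptive reference system. The classical error bound for gradient adaptation is $O(1/\sqrt\Gamma)$ (Hovakimyan and Cao, 2010). The closest earlier work is Snyder et al. (2021a, Theorem 9), which extends this comparison to switched systems under coupled Lyapunov inequalities and a dwell time. That theorem displays the order $1/\Gamma$, but its proof and the discussion after it give $1/\sqrt\Gamma$. Snyder et al. (2021b) use a piecewise-constant adaptive law under the same kind of Lyapunov and dwell-time conditions, with switches confined to sampling instants. Zhao et al. (2020) treat scheduling parameters with bounded derivatives.

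This paper assumes exact measurements, matched uncertainties with bounded size and rate, and an exponentially stable reference system. It makes two contributions.

1. With a modified estimator, the state error is $O(M/\Gamma)$, where $M$ counts *distinct modes*, rather than switches, per unit time (Theorem 5). For finitely many modes, the dwell time disappears. The Lyapunov inequalities are not needed, and the constant is independent of the initial state and the command.
2. For the unmodified controller of Snyder et al. (2021a), the worst-case error under dwell time $\tau\le1$ has exact order $1/(\tau\sqrt\Gamma)$, and unrestricted switching can cause divergence (Theorems 8 and 9). The first result therefore requires a change of controller.

As in Snyder et al. (2021a), $\Gamma$ is the gain of an *integral* gradient law, and all other controller data are independent of $\Gamma$. For non-switched plants, Vanness et al. (2012) obtain errors inversely proportional to the gain of a *proportional* law. Its estimation bandwidth grows like the gain, whereas that of an integral law grows like the square root of the gain. It is also known that, with exact measurements, a time-invariant reference system can be realized by a non-adaptive linear controller (Kharisov et al., 2011; Ortega and Panteley, 2014). Our results concern the adaptive loop, and we claim no advantage over such realizations.

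## 2. Motivating Examples

*Flight near a Scheduling Boundary.* An aircraft that holds a speed close to the boundary between two local models may cross it many times. A dwell time can be enforced only by delaying some model changes. The number of distinct modes in use is nevertheless two.

*A Fixed Bank of Models.* Snyder et al. (2021a) use six short-period models between 137 and 162 knots and report a common Lyapunov function for the reference system. Such a certificate makes the reference system stable under arbitrary switching. Theorem 9 shows that, in general, their adaptive loop does not inherit this property. The controller of Section 3.2 does, with $M\le6$.

*Models Identified in Flight.* Online identification may produce infinitely many models. If the update rate is bounded, then $M$ is finite, and only $M$ estimates need to be stored.

Below, $\|\cdot\|$ is the Euclidean norm or its induced norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|x\|_{\mathcal L_\infty}=\sup_{t\ge0}\|x(t)\|$. Semicolons denote vertical stacking. Differential relations hold almost everywhere.

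## 3. $\mathcal L_1$ Adaptive Control without a Dwell Time

### 3.1 Problem Formulation

Let $p:[0,\infty)\to\mathcal I$ be right-continuous and piecewise constant. Its switching times $0=t_0<t_1<\cdots$ have no finite accumulation point. The plant is
$$
\dot x=A_px+B_p\eta,\qquad \eta=\omega_pu+\theta_p^\top(t)x+\sigma_p(t),\qquad x(0)=x_0, \tag{1}
$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The matrices $A_i,B_i$ and the current values of $x$ and $p$ are known. The constant matrices $\omega_i$ and the functions $\theta_i,\sigma_i$ are unknown. Write
$$
\vartheta_i=[\,\omega_i-\mathbb I,\ \theta_i^\top,\ \sigma_i\,],\qquad \phi=[u;x;1],
$$
so that $\eta=u+\vartheta_p\phi$. The command $r$ is bounded and piecewise continuous, and $k_i$ is the feedforward gain of mode $i$.

**Assumption 1.** Each $B_i$ has a left inverse $B_i^\dagger$. The matrices $A_i,B_i,B_i^\dagger,k_i$ are bounded uniformly in $i$. For all $i,t,t'$,
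$$
\|\vartheta_i(t)\|_F\le D,\qquad \|\vartheta_i(t)-\vartheta_i(t')\|_F\le d\,|t-t'|.
$$

Let $(A_f,B_f,C_f,D_f)$ realize the proper design filter $D_0(s)$. Then $D_0(s)/s$ is realized by
$$
\dot x_f=A_fx_f+B_f\mu,\qquad \dot x_I=C_fx_f+D_f\mu,\qquad x_f(0)=0,\quad x_I(0)=0. \tag{2}
$$
The *reference system* consists of (1) and (2) with $u=-x_I$ and $\mu=\eta-k_pr$. Its signals carry the subscript ref. With $\bar x=[x;x_f;x_I]$, it reads
$$
\dot{\bar x}_{\rm ref}=\bar A(t)\bar x_{\rm ref}+\bar B_p\sigma_p-Ek_pr, \tag{3}
$$
where
$$
\bar A=\begin{bmatrix}A_p+B_p\theta_p^\top&0&-B_p\omega_p\\ B_f\theta_p^\top&A_f&-B_f\omega_p\\ D_f\theta_p^\top&C_f&-D_f\omega_p\end{bmatrix},\qquad
\bar B_i=\begin{bmatrix}B_i\\B_f\\D_f\end{bmatrix},\qquad
E=\begin{bmatrix}0\\B_f\\D_f\end{bmatrix}.
$$
This is the reference system of Snyder et al. (2021a), with two signs in the last block column corrected to agree with $u=-x_I$. Assumption 1 gives a bound $\|\bar A(t)\|\le L$ that is independent of $p$.

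**Assumption 2.** For the given switching signal and uncertainties, there are $K,\alpha>0$ such that the transition matrix of $\bar A$ satisfies
$$
\|\Phi(t,t')\|\le Ke^{-\alpha(t-t')},\qquad t\ge t'\ge0.
$$

We measure the switching activity by
$$
M=\sup_{t\ge0}\#\,p([t,t+1]),\qquad
N=\sup_{t\ge0}\#\{k:[t_k,t_{k+1})\cap[t,t+1]\ne\emptyset\}.
$$
Clearly $M\le\min\{N,\#\mathcal I\}$. A dwell time $\tau$, meaning $t_{k+1}-t_k\ge\tau$ for all $k$, gives $N\le2+1/\tau$. An average dwell time also makes $N$ finite.

**Remark 3.** Assumption 2 is the conclusion that Snyder et al. (2021a, Lemma 4) draw from their Lyapunov inequalities and dwell time. Here it may be verified by any method. It does not require the individual modes to be stable.

### 3.2 $\mathcal L_1$ Adaptive Control Architecture

Fix $a>0$. The predictor has dimension $m$ and tracks $B_p^\dagger x$:
$$
\dot{\hat y}=B_p^\dagger A_px+\hat\eta-az,\qquad z=\hat y-B_p^\dagger x,\qquad \hat\eta=u+\hat\vartheta_p\phi. \tag{4}
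$$
It starts from $\hat y(0)=B_{p(0)}^\dagger x_0$. At a switch it is updated so as to preserve the prediction error $z$:
$$
\hat y(t_k)=\hat y(t_k^-)+\big(B_{p(t_k)}^\dagger-B_{p(t_k^-)}^\dagger\big)x(t_k). \tag{5}
$$
The general idea of choosing controller resets to tolerate arbitrary switching appears in Hespanha and Morse (2002).

Let $\chi_i(t)=1$ if $p(t)=i$, and $\chi_i(t)=0$ otherwise. The adaptation laws are
$$
\dot{\hat\vartheta}_i=-a\hat\vartheta_i-\Gamma\chi_i\,z\phi^\top,\qquad \hat\vartheta_i(0)=0,\qquad i\in\mathcal I. \tag{6}
$$
They use neither $D$ nor $d$. The control law is (2) with
$$
\mu=\hat\eta-k_pr,\qquad u=-x_I+qD_fz,\qquad q\in\{0,1\}. \tag{7}
$$
The choice $q=0$ is the usual $\mathcal L_1$ control law, and $q=1$ adds an optional feedthrough. In both cases $u$ is continuous.

### 3.3 Analysis of the Proposed Controller

Let $\tilde\eta=\hat\eta-\eta$. By (1), (4), and (5), $z$ is continuous and
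$$
\dot z=-az+\tilde\eta,\qquad \tilde\eta=(\hat\vartheta_p-\vartheta_p)\phi,\qquad z(0)=0. \tag{8}
$$
On a bounded time interval, only finitely many estimates are nonzero. The closed loop therefore has a unique maximal solution.

**Lemma 4.** *Let Assumption 1 hold, let $M<\infty$, and set $\beta=D+(D+d)/a$. As long as the solution exists,*
$$
\|z(t)\|\le\beta\sqrt{\frac{2M}{\Gamma}},\qquad
\sum_i\|\hat\vartheta_i(t)\|_F\le\frac{2\sqrt2\,\beta M}{1-e^{-a}}. \tag{9}
$$

*Proof.* We compare each estimate with its true value only near the times when its mode is active. Define
$$
c_i(t)=\max\{0,\,1-\operatorname{dist}(t,p^{-1}(i))\},
$$
with $c_i=0$ for modes that are never visited. Each $c_i$ is 1-Lipschitz and equals one when $p(t)=i$. At any time, at most $2M$ of these functions are nonzero. Put
$$
\tilde\vartheta_i=\hat\vartheta_i-c_i\vartheta_i,\qquad
F_i=ac_i\vartheta_i+\frac{d}{dt}(c_i\vartheta_i).
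$$
Then $\|F_i\|_F\le aD+D+d=a\beta$, and $F_i=0$ almost everywhere on $\{c_i=0\}$. Moreover,
$$
\tilde\eta=\tilde\vartheta_p\phi,\qquad
\dot{\tilde\vartheta}_i=-a\tilde\vartheta_i-\Gamma\chi_iz\phi^\top-F_i.
$$

Define $W\ge0$ by $W^2=\Gamma\|z\|^2+\sum_i\|\tilde\vartheta_i\|_F^2$. This function is locally Lipschitz, also across switches. Since $\langle\tilde\vartheta_p,z\phi^\top\rangle=z^\top\tilde\eta$, the terms containing $\phi$ cancel:
$$
W\dot W=-aW^2-\sum_i\langle\tilde\vartheta_i,F_i\rangle\le-aW^2+a\beta\sqrt{2M}\,W.
$$
Hence $\dot W\le-aW+a\beta\sqrt{2M}$. As $W(0)\le D\sqrt{2M}$, we obtain $W\le\beta\sqrt{2M}$. This proves the bound on $z$, and it also gives
$$
\Big(\sum_i\|\hat\vartheta_i\|_F^2\Big)^{1/2}\le W+D\sqrt{2M}\le2\beta\sqrt{2M}. \tag{10}
$$

Now fix $t$. Assign each mode visited by time $t$ to the set $\mathcal I_j$, where $j\ge0$ is the smallest integer such that the mode is active somewhere in $[t-j-1,t-j]$. Then $\#\mathcal I_j\le M$. For $i\in\mathcal I_j$, (6) gives $\hat\vartheta_i(t)=e^{-aj}\hat\vartheta_i(t-j)$. By the Cauchy–Schwarz inequality and (10),
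$$
\sum_{i\in\mathcal I_j}\|\hat\vartheta_i(t)\|_F\le e^{-aj}\sqrt M\cdot2\beta\sqrt{2M}.
$$
Summing over $j$ proves the second bound. $\square$

For the main result, define the constant matrices
$$
G_i=[0;\,A_fB_f;\,C_fB_f]+aE-(1-q)\bar B_i\omega_iD_f,
$$
and let $g=\sup_i\|G_i\|$, which is finite by Assumption 1.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $M<\infty$. For every $\Gamma>0$, $x_0$, and $r$, the closed loop (1), (2), (4)–(7) has a solution on $[0,\infty)$, and*
$$
\|x-x_{\rm ref}\|_{\mathcal L_\infty}\le\kappa\frac{\beta M}{\Gamma}, \tag{11}
$$
$$
\|u-u_{\rm ref}\|_{\mathcal L_\infty}\le\kappa\frac{\beta M}{\Gamma}+(1-q)\|D_f\|\,\beta\sqrt{\frac{2M}{\Gamma}}, \tag{12}
$$
*where*
$$
\kappa=\frac{2\sqrt2\,g}{1-e^{-a}}\Big(1+\frac{K(L+a)}{\alpha}\Big).
$$
*The last term of (12) vanishes if $D_0$ is strictly proper or $q=1$. If $\mathcal I$ is finite, the bounds hold with $\#\mathcal I$ in place of $M$ for every switching signal that satisfies Assumption 2 with the given $K$ and $\alpha$.*

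*Proof.* We work on the maximal interval of existence. The error $\bar e=\bar x-\bar x_{\rm ref}$ satisfies
$$
\dot{\bar e}=\bar A\bar e+E\tilde\eta+q\bar B_p\omega_pD_fz,\qquad \bar e(0)=0. \tag{13}
$$
First we remove $\tilde\eta$ by the substitution $\xi=\bar e-Ez$, which is the state-space form of a standard step in $\mathcal L_1$ analysis. Direct multiplication gives
$$
\bar AE=[0;\,A_fB_f;\,C_fB_f]-\bar B_p\omega_pD_f.
$$
Using $\tilde\eta=\dot z+az$, we obtain
$$
\dot\xi=\bar A\xi+G_pz,\qquad \xi(0)=0. \tag{14}
$$
The function $\xi$ has no jumps because $z$ has none.

Bounding $z$ in (14) by (9) would give only the order $1/\sqrt\Gamma$. We use the adaptation law instead. Let $\hat\sigma_i$ be the last column of $\hat\vartheta_i$. The last entry of $\phi$ is one, so (6) implies
$$
\chi_iz=-\Gamma^{-1}(\dot{\hat\sigma}_i+a\hat\sigma_i)\qquad\text{for every }i.
$$
Multiply by $G_i$ and sum over $i$. With the locally Lipschitz function $w=\sum_iG_i\hat\sigma_i$, this yields
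$$
G_pz=-\Gamma^{-1}(\dot w+aw). \tag{15}
$$
This identity holds across switches, however frequent they are.

Consequently, $\zeta=\xi+w/\Gamma$ is continuous and satisfies
$$
\dot\zeta=\bar A\zeta-\Gamma^{-1}(\bar A+a\mathbb I)w,\qquad \zeta(0)=0.
$$
Assumption 2 and Lemma 4 now give
$$
\|\xi(t)\|\le\frac1\Gamma\Big(1+\frac{K(L+a)}\alpha\Big)\sup_{t'\le t}\|w(t')\|\le\kappa\frac{\beta M}\Gamma. \tag{16}
$$
Thus $\xi$, $z$, and the estimates are bounded. Since $\bar x=\bar x_{\rm ref}+\xi+Ez$, the solution cannot escape in finite time.

Finally, let $\xi_x$ and $\xi_I$ be the first and last blocks of $\xi$. Then
$$
x-x_{\rm ref}=\xi_x,\qquad u-u_{\rm ref}=-\xi_I-(1-q)D_fz. \tag{17}
$$
The bounds follow from (9), (16), and (17). $\square$

**Remark 6** (Memory). An estimate may be discarded once its mode has been inactive throughout a closed interval of length one, and restarted from zero at the next visit. This amounts to giving the returning mode a new index. Relabeling changes neither $M$ nor the reference system, so Theorem 5 still applies. At most $M$ estimates are then stored at any time.

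**Remark 7** (Initialization errors). Suppose that $z(0)=\delta_0$ and $z(t_k)=z(t_k^-)+\delta_k$, where the sum of $\|\delta_k\|$ over any unit time interval is at most $\rho$. Each error increases $W$ by at most $\sqrt\Gamma\|\delta_k\|$, so the bound on $W$ increases by at most $\sqrt\Gamma\rho/(1-e^{-a})$. Each error also displaces $\zeta$ by $-E\delta_k$. The same proofs then give (11) and (12) with an additional term $O(\rho(1+\sqrt{M/\Gamma}))$. Errors in (5) can therefore reintroduce a dependence on the switching rate. If the $B_i$ share a left inverse, no update is needed in (5).

### 3.4 Analysis of the Resetting Controller

We refer to the controller of Snyder et al. (2021a) as the *resetting controller*. It uses (7) with $q=0$ and a single estimate $\hat\vartheta=[\hat\omega-\mathbb I,\hat\theta^\top,\hat\sigma]$. With $\hat\eta=u+\hat\vartheta\phi$ and $\tilde x=\hat x-x$, its estimator is
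$$
\begin{aligned}
\dot{\hat x}&=A_p\hat x+B_p\hat\eta, & \hat x(t_k)&=x(t_k),\\
\dot{\hat\vartheta}&=\Gamma\operatorname{Proj}(\hat\vartheta,-B_p^\top P_p\tilde x\phi^\top), & \hat\vartheta(0)&=0.
\end{aligned}\tag{18}
$$
The projection is described in Appendix A. The symmetric weights satisfy $P_i\ge\mathbb I$ and $A_i^\top P_i+P_iA_i\le-\lambda P_i$ for some $\lambda>0$, as those chosen in that paper do. We need no relation between the weights of different modes.

**Theorem 8.** *Let Assumptions 1 and 2 hold, and let $N<\infty$. For every $\Gamma>0$, the resetting controller satisfies*
$$
\|x-x_{\rm ref}\|_{\mathcal L_\infty}+\|u-u_{\rm ref}\|_{\mathcal L_\infty}\le\kappa_r\frac N{\sqrt\Gamma}.
$$
*The constant $\kappa_r$ depends only on $K,\alpha,\lambda$, the bounds in Assumption 1, the filter, and the projection sets.*

*Proof.* We first repeat the prediction error estimate of Snyder et al. (2021a, Lemma 7). Let
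$$
V=\tilde x^\top P_p\tilde x+\Gamma^{-1}\|\hat\vartheta-\vartheta_p\|_F^2.
$$
With $\bar D$ from Appendix A, we have $V(t_k)\le\bar D^2/\Gamma$. Between switches,
$$
\dot V\le-\lambda V+(\lambda\bar D^2+2\bar Dd)/\Gamma.
$$
Hence $\|\tilde x\|^2\le(\bar D^2+2\bar Dd/\lambda)/\Gamma$.

In this proof, put $z=B_p^\dagger\tilde x$ and $\xi=\bar e-Ez$. Between switches, $\dot z=B_p^\dagger A_p\tilde x+\tilde\eta$. At a switch, $\bar e$ is continuous and $z$ is set to zero, so $\xi$ jumps by $Ez(t_k^-)$. From (13) with $q=0$,
$$
\xi(t)=\int_0^t\Phi(t,t')\big(\bar AEB_p^\dagger-EB_p^\dagger A_p\big)\tilde x\,dt'
+\sum_{0<t_k\le t}\Phi(t,t_k)Ez(t_k^-). \tag{19}
$$
The integral is $O(1/\sqrt\Gamma)$. The sum is $O(N/\sqrt\Gamma)$, because
$$
\sum_{0<t_k\le t}e^{-\alpha(t-t_k)}\le \frac{N}{1-e^{-\alpha}}.
$$
Therefore $\bar e=\xi+Ez$ is $O(N/\sqrt\Gamma)$, which also excludes finite escape. $\square$

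The two controllers differ in how they treat the prediction error at a switch. Each reset discards it and leaves a term in the sum in (19). The update (5) removes this sum, and the separate estimates provide the identity (15).

## 4. Worst-Case Results

We test the bounds on scalar systems that can be analyzed exactly. Take
$$
\mathcal I=\{1,2\},\qquad A_i=-i,\qquad B_i=1,\qquad k_i=i,\qquad D_0(s)=16, \tag{20}
$$
with $\theta_i,\sigma_i\in[-3,3]$ and $\omega_i=1$. In the unforced reference system, put $y_1=x+u/16$ and $y_2=-u/16$. In mode $i$,
$$
\dot y_1=-i(y_1+y_2),\qquad \dot y_2=-16y_2+\theta_i(y_1+y_2).
$$
It follows that
$$
\tfrac12\tfrac d{dt}(y_1^2+y_2^2)\le-y_1^2+5|y_1y_2|-13y_2^2\le-\tfrac12(y_1^2+y_2^2).
$$
Thus there is a common quadratic Lyapunov function, which by continuity remains valid for $\omega_i$ in a small interval around one. Assumption 2 holds uniformly over all switching signals, and the hypotheses of Snyder et al. (2021a, Theorem 9) hold for every positive dwell time. By Theorem 5, the proposed controller has state error $O(1/\Gamma)$ on this system under arbitrary switching.

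**Theorem 9.** *Apply the resetting controller to (20), with $P_1=P_2=P\ge1$ and any $\Gamma>0$.*

*(a) Let $0<\tau\le1$ and $X=\max\{1,\,220/(\tau\sqrt{P\Gamma})\}$. Take $\theta_i=i$, $\sigma_i=0$, and $x_0=X$. There are a switching signal with dwell time $\tau$ and a command with $|r|\le3X$ such that*
$$
\min\big\{\|x-x_{\rm ref}\|_{\mathcal L_\infty},\ \|u-u_{\rm ref}\|_{\mathcal L_\infty}\big\}\ge\frac1{3300\,\tau\sqrt{P\Gamma}}.
$$

*(b) Take $\theta_i=3$, $\sigma_i=0$, $r=0$, and $x_0=1$. There is a switching signal, with finitely many switches on bounded intervals, for which $x(t)\ge e^{t/2}$ while $x_{\rm ref}(t)\to0$.*

*Proof.* (a) The plant is $\dot x=u$. We construct a solution with $x\equiv X$, $u\equiv0$, and inactive projection. Along such a solution, between switches,
$$
\dot{\tilde x}=-p\tilde x+\tilde\eta,\qquad \dot{\tilde\eta}=-\nu^2\tilde x,\qquad \tilde\eta=\hat\eta-pX, \tag{21}
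$$
where $\nu=\sqrt{P\Gamma(1+X^2)}\ge220/\tau$. We define $p$ from (21) and then verify that the resulting signals solve the closed loop.

Write $\nu\tilde x=R\sin\psi$ and $\tilde\eta=R\cos\psi$ with $R>0$. Then
$$
\dot R=-pR\sin^2\psi,\qquad \dot\psi=\nu-p\sin\psi\cos\psi\ge\nu-1\ge2\pi/\tau.
$$
Start in mode 1 with $\tilde x=0$ and $\hat\eta=0$. Let $t_{k+1}$ be the first time at or after $t_k+\tau$ at which $\psi\equiv\pi/2\pmod{2\pi}$, and change mode at that time. Each interval then has length in $[\tau,2\tau]$ and ends with $\tilde\eta=0$. Since $\hat\eta$ is continuous and $\tilde x$ is reset, each interval begins with $\tilde x=0$ and $|\tilde\eta|=X$. Hence $e^{-4}X\le R\le X$ at all times, and $|\hat\eta|\le3X$.

The corresponding estimates are
$$
\hat\omega=1,\qquad \hat\theta=\frac{X\hat\eta}{1+X^2},\qquad \hat\sigma=\frac{\hat\eta}{1+X^2}.
$$
The last two lie in $[-3,3]$, so the projection is inactive. The command $r=\hat\eta/k_p$ gives $\mu=0$, and hence $u=0$ and $x=X$. By uniqueness, this is the closed-loop solution.

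Integrating (21) over one interval, and using $\nu\ge4e^4$ and $X\ge1$, gives
$$
\int_{t_k}^{t_{k+1}}\tilde\eta\,dt
=\tilde x(t_{k+1}^-)+p(t_k)\int_{t_k}^{t_{k+1}}\tilde x\,dt
\ge\frac X\nu\Big(e^{-4}-\frac2\nu\Big)\ge b, \tag{22}
$$
where $b=1/(2e^4\sqrt{2P\Gamma})$.

The errors $e_x=x-x_{\rm ref}$ and $e_u=u-u_{\rm ref}$ start from zero and satisfy
$$
\dot e_x=e_u,\qquad \dot e_u=-16(e_u+pe_x+\tilde\eta).
$$
Integrating up to $t_k\le2k\tau$ and applying (22), we find
$$
kb\le\tfrac1{16}|e_u(t_k)|+|e_x(t_k)|+2\int_0^{t_k}|e_x|\,dt. \tag{23}
$$
Both errors are bounded by Theorem 8. Dividing by $k$ and letting $k\to\infty$ gives $\|e_x\|_{\mathcal L_\infty}\ge b/(4\tau)$.

For the input, take $k=\lceil1/\tau\rceil$, so that $t_k\le4$. Substituting $|e_x(t)|\le t\|e_u\|_{\mathcal L_\infty}$ into (23) gives $b/\tau\le21\|e_u\|_{\mathcal L_\infty}$. Since $42\sqrt2\,e^4<3300$, part (a) follows.

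(b) The projection keeps the estimates in a compact set. Hence $\|\phi(t)\|\le Ce^{\ell t}$, with $C,\ell>0$ independent of $p$. On $[j,j+1)$, alternate the modes at intervals of length $\tau_j$, where $1/\tau_j$ is an integer. Because of the resets, $|\tilde x|\le\tau_j\bar DCe^{\ell(j+1)}$ there. Therefore
$$
\int_j^{j+1}\|\dot{\hat\vartheta}\|_F\,dt\le\Gamma P\bar DC^2e^{2\ell(j+1)}\tau_j.
$$
Choose the $\tau_j$ so that these bounds sum to at most $1/10$. Then $|\hat\omega-1|$, $|\hat\theta|$, and $|\hat\sigma|$ never exceed $1/10$.

In the region $\{x\ge1,\ |u|\le x/2\}$, we have $\dot x=(3-p)x+u\ge x/2$. On the boundary $|u|=x/2$,
$$
\tfrac d{dt}|u|\le-16\,(0.45x-0.1x-0.1)\le-4x.
$$
The region is thus forward invariant, and it contains the initial point $(1,0)$. Hence $x(t)\ge e^{t/2}$. The reference system is unforced and exponentially stable, so $x_{\rm ref}\to0$. $\square$

For dwell time $\tau\le1$ we have $N\le3/\tau$, so Theorems 8 and 9(a) match in both $\tau$ and $\Gamma$. For fixed $\tau$ and large $\Gamma$, the example has $x_0=1$ and $|r|\le3$. The resetting controller therefore admits no bound of order $1/\Gamma$ that is uniform over such commands and switching signals.

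We next show that the orders in Theorem 5 are attained for $q=0$.

**Proposition 10.** *Take $M$ copies of mode 1 of (20), with $\theta_i=1$, $\sigma_i=0$, and $x_0=1$. Apply the proposed controller with $q=0$. Then*
$$
\sup_{p,r}\|x-x_{\rm ref}\|_{\mathcal L_\infty}\ge\frac{a^2M}{a^2M+2\Gamma}.
$$
*If $\Gamma/M$ exceeds a threshold that depends only on $a$, then also*
$$
\sup_{p,r}\|u-u_{\rm ref}\|_{\mathcal L_\infty}\ge\sqrt{M/\Gamma}.
$$

*Proof.* Put $h_i=\hat\theta_i+\hat\sigma_i$. As above, the command $r=h_p$ holds the plant at $x=1$, $u=0$. This command is bounded by Lemma 4. From zero initial conditions,
$$
\begin{aligned}
\dot z&=-az+h_p-1, & \dot h_i&=-ah_i-2\Gamma\chi_iz,\\
\dot e_x&=e_u, & \dot e_u&=-16(e_u+e_x+h_p-1).
\end{aligned}
$$
Cycle through the modes, spending time $\delta$ in each. The primitives of $\chi_i-1/M$ are $O(\delta)$. Integration by parts and Gronwall's inequality show that, as $\delta\to0$, the solution converges uniformly on bounded intervals to the solution with every $\chi_i$ replaced by $1/M$.

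In this limit all $h_i$ equal one function $h$. With $\gamma=2\Gamma/M$,
$$
\dot z=-az+h-1,\qquad \dot h=-ah-\gamma z.
$$
The limiting system is exponentially stable, with $h\to\gamma/(a^2+\gamma)$ and $e_x\to a^2/(a^2+\gamma)$. This proves the first claim.

The limiting system also gives
$$
z(t)=-\int_0^te^{-at'}\cos(\sqrt\gamma\,t')\,dt'.
$$
At $t=\pi/(2\sqrt\gamma)$, its modulus is at least $\gamma^{-1/2}e^{-a\pi/(2\sqrt\gamma)}$. For every $\delta$, (16) and (17) give $|e_u|\ge16|z|-\kappa\beta M/\Gamma$, where $\kappa\beta$ depends only on $a$. The second claim follows for large $\gamma$. $\square$

**Remark 11** (Other predictors). With $q=0$, these powers of $\Gamma$ are already forced by the start-up of an integral law. Take mode 1 of (20) with $\theta_1=0$, $\sigma_1=1$, and $x_0=r=0$. Consider any estimator that satisfies $|\hat\eta-u|\le C\Gamma t^2$ up to the time $t_*=(2C\Gamma)^{-1/2}\le1/16$. This is the growth produced by integrating, with gain $\Gamma$, a prediction error of size $O(t)$. On $[0,t_*]$ we have $\tilde\eta\le-1/2$, and
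$$
\dot e_u=-16(e_u+\tilde\eta),\qquad \dot e_x=-e_x+e_u.
$$
Hence $e_u(t)\ge4t$ and $e_x(t)\ge t^2$. At $t_*$, the state error is at least $1/(2C\Gamma)$ and the input error is at least $4/\sqrt{2C\Gamma}$.

## 5. Conclusion

For an exponentially stable switching reference system with exact measurements and matched uncertainties of bounded size and rate, the resetting $\mathcal L_1$ controller has worst-case error of order $1/(\tau\sqrt\Gamma)$ under dwell time $\tau\le1$. Preserving the matched prediction error and adapting each mode separately reduce the state error to $O(M/\Gamma)$. For finitely many modes, this guarantee needs no dwell time. The effects of persistent measurement noise and of delay in detecting a switch remain to be analyzed.

## Appendix A. Projection Operator

The operator in (18) acts separately on $\hat\omega$, $\hat\theta$, and $\hat\sigma$, each regarded as a vector $v$. For parameters $\epsilon,v_{\max}>0$, let
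$$
f(v)=\frac{(1+\epsilon)\|v\|^2-v_{\max}^2}{\epsilon v_{\max}^2}.
$$
If $f(v)\ge0$ and $v^\top y>0$, then $\operatorname{Proj}(v,y)=y-f(v)vv^\top y/\|v\|^2$. Otherwise $\operatorname{Proj}(v,y)=y$. The ball $\{f\le0\}$ is chosen to contain the initial estimate and all admissible true values.

We use the following standard properties (Hovakimyan and Cao, 2010).

1. The operator is locally Lipschitz and equals $y$ on $\{f\le0\}$.
2. The set $\{f\le1\}$ is invariant. Hence $\|\hat\vartheta-\vartheta_i\|_F\le\bar D$, where $\bar D$ depends only on the projection sets.
3. On $\{f\le1\}$, $\|\operatorname{Proj}(v,y)\|\le\|y\|$.
4. If $f(v^*)\le0$, then $(v-v^*)^\top(\operatorname{Proj}(v,y)-y)\le0$.
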